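\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CA}{\mathrm{CertAcc}}
\newcommand{\score}{\mathrm{score}}

\title{A Short Proof of Certified Robustness under\\ Approximate Gaussian Mixture Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be certified against adversarial perturbations by fitting a Gaussian mixture in the latent space of a locally Lipschitz encoder. The main theorem of Emmanouilidis, Ding, Nguyen, Loizou and Vidal gives such a classifier an explicit certified radius, and shows that a fitting error of $\epsilon$ in KL divergence costs at most $\sqrt{\epsilon/2}$ in certified accuracy. Their proof relies on a separate certificate theorem, proved in two cases, and on Pinsker's inequality. We give a self-contained proof of about half a page that invokes neither. The radius is verified by squaring the condition that defines it. The accuracy bound is the expectation of one pointwise inequality, which takes one derivative to check. The argument needs no distinction between signs of curvature, no total variation distance and no data processing, and it keeps the optimal constant.
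\end{abstract}

\section{Introduction}

A robustness certificate guarantees that no small perturbation of an input changes its predicted label. For a deep network, one way to obtain such a guarantee is to treat the encoder and the final classifier separately. \citet{source} do so with \textsc{GenELLIPS}, which applies quadratic discriminant analysis to the output of a pretrained encoder. Their main result \citep[Theorem~5.1]{source} has two parts: a certified radius in closed form, and a bound on the certified accuracy lost when the latent distribution is only close to a Gaussian mixture.

Each part is deduced from another theorem. The first comes from a certificate for the latent classifier, and the second from Pinsker's inequality, which is cited and carries all the analytic work. This leads to the question addressed here:
\begin{center}
\fbox{\parbox{0.8\linewidth}{\centering\itshape How little is needed to prove both guarantees from the definitions?}}
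\end{center}

\noindent\textbf{Key idea.} The accuracy bound follows by averaging
\begin{equation}\label{eq:key}
r\log r\;\ge\;(r-1)(1+a)-\frac{r+2}{6}\,a^2\qquad(r\ge0,\ a\in\R).
\end{equation}
Let $r$ be the density of the true latent law with respect to the mixture, and let $\Delta$ be the loss of certified accuracy. Take $a=-2\Delta$ at certified points and $a=2\Delta$ elsewhere. Under the mixture, the left side averages to the KL divergence and the right side to $4\Delta^2-2\Delta^2$.

\medskip
\noindent\textbf{Our approach.} The right side of \eqref{eq:key} is affine in $r$, so linearity of expectation replaces the usual reduction to two-point distributions. We obtain \eqref{eq:key} from a one-variable inequality of \citet{delyon}, whose one-line proof we include. For the radius, we expand each score difference once and square the hypothesis. No quadratic equation is solved, and so zero curvature is not a special case.

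\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textit{A short and complete proof.} Appendix~\ref{app:proof} proves both parts of the theorem without using any result of \citep{source} or any theorem of information theory.
\item \textit{A precise statement.} The printed radius has a misplaced parenthesis, and labels may tie at exactly the certified distance. We prove the intended statement, and show by example that these corrections are necessary and that the constants are optimal.
\end{enumerate}

\section{Preliminaries and Background}

We first fix the notation and then describe the known arguments.

\subsection{Setup \& Preliminaries}

Norms are Euclidean, logarithms are natural, and $0\log0=0$. For probability measures $P\ll Q$ with density $r=dP/dQ$, we write $\KL(P\|Q)=\E_Q[r\log r]$. If $P\not\ll Q$, the divergence is infinite.

Consider a Gaussian mixture model (GMM) $Q=\sum_{i=1}^K\pi_i\,\mathcal N(\mu_i,\Sigma_i)$ on $\R^d$, with $K\ge2$, $\pi_i>0$ and $\Sigma_i\succ0$, and an encoder $f:\cX\to\R^d$ on a subset $\cX$ of a Euclidean space.

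\begin{definition}[\textsc{GenELLIPS}, \citep{source}]
The classifier assigns to $x$ an index $i_*$ that maximizes
\[
\score_i(z)=-(z-\mu_i)^T\Sigma_i^{-1}(z-\mu_i)-\log\det\Sigma_i+2\log\pi_i
\]
at $z=f(x)$.
\end{definition}

Fix $x$, with $z$ and $i_*$ as above. For $i\ne i_*$, put
\[
G_i=\score_{i_*}-\score_i,\qquad
v_i=\Sigma_i^{-1}(z-\mu_i)-\Sigma_{i_*}^{-1}(z-\mu_{i_*}),\qquad
W_i=\Sigma_i^{-1}-\Sigma_{i_*}^{-1}.
\]
The certificate depends on three nonnegative numbers, the margin, the slope and the curvature:
\[
m=\min_{i\ne i_*}G_i(z),\qquad
c=\max_{i\ne i_*}\|v_i\|,\qquad
\lambda=\max\Bigl\{0,\,-\min_{i\ne i_*}\lambda_{\min}(W_i)\Bigr\}.
\]
In \citep{source} they are denoted by $m(f(x))$, $c_M$ and $(-\lambda_{\min}^{W_i})_+$. Local Lipschitz continuity provides a neighborhood $U_x\subseteq\cX$ of $x$ and a constant $L_x\ge0$ with
\begin{equation}\label{eq:lip}
\|f(x')-f(x)\|\le L_x\|x'-x\|\qquad(x'\in U_x).
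\end{equation}

\begin{definition}[Certified Accuracy]
A \emph{certification rule} is a measurable function $\varphi:\R^d\to[0,1]$. Its certified accuracy under a latent law $P$ is $\CA(P)=\E_P[\varphi]$.
\end{definition}

The definition in \citep[Appendix~G]{source} is the case in which $\varphi$ is the indicator of the set of certified latent points.

\subsection{Prior Art \& Closely Related Works}\label{sec:prior}

The only earlier proof of the full theorem that we know is the original one \citep[Appendices~E and~G]{source}. It bounds the perturbed margin below by a quadratic in the size of the perturbation. It then finds a root of that quadratic when $\lambda>0$, uses a linear bound when $\lambda=0$, merges the two formulas and composes with the encoder. The same kind of lower bound gives the closed-form certificate of \citet[Proposition~2.1]{entesari}. We keep this lower bound and shorten what follows it.

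For the accuracy bound, the original proof passes through total variation by Pinsker's inequality \citep{pinsker}, with the optimal constant of \citep{csiszar,kemperman,kullback}. A self-contained version must therefore include a proof of that inequality. The standard short ones are:
\begin{enumerate}
\item[(a)] data processing, followed by a two-parameter inequality for Bernoulli laws \citep[Lemma~11.6.1]{cover};
\item[(b)] Kemperman's bound $r\log r-r+1\ge 3(r-1)^2/(2r+4)$, followed by a weighted Cauchy--Schwarz inequality and the $L^1$ formula for total variation \citep{kemperman,tsybakov};
\item[(c)] the variational formula for KL divergence, followed by Hoeffding's lemma \citep[Chapter~4]{blm};
\item[(d)] an integral representation of KL divergence by $\chi^2$ divergences, followed by a comparison of $\chi^2$ with total variation \citep{nishiyama}.
\end{enumerate}
Our argument is closest to (b) and (c). Inequality \eqref{eq:key} is the dual form of Kemperman's bound, which one recovers by maximizing over $a$. Its derivation uses the tangent bound for the logarithm that underlies (c). The saving is that only scalar facts have to be proved: after \eqref{eq:key}, no further inequality about distributions or integrals is needed.

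\section{Certified Robustness for Approximate Gaussian Mixtures}

We can now state the main theorem of \citep{source}. Its proof is in Appendix~\ref{app:proof}.

\begin{theorem}[{\citep[Theorem~5.1]{source}}]\label{thm:main}
Let $f$ be a locally Lipschitz encoder, let $P$ be the law of the encoded input, and let \textsc{GenELLIPS} be built from a GMM $Q$ with $\KL(P\|Q)\le\epsilon<\infty$.
\begin{enumerate}
\item For every $x\in\cX$, the classifier gives the label of $x$ to every $x'\in U_x$ with
\begin{equation}\label{eq:radius}
\|x'-x\|<R(x):=\frac{m}{L_x\bigl(\sqrt{c^2+\lambda m}+c\bigr)}.
\end{equation}
If $x'\in U_x$ and $\|x'-x\|=R(x)$, that label still has maximal score. Here $R(x)=0$ if $m=0$, and $R(x)=\infty$ if $m>0$ and the denominator vanishes.
\item For every certification rule,
\[
\CA(P)\ge\CA(Q)-\sqrt{\epsilon/2}.
\]
\end{enumerate}
\end{theorem}

The source states Part~1 for $\epsilon=0$ and Part~2 for $\epsilon>0$; neither restriction is needed. The radius \eqref{eq:radius} is the latent radius of \citep[Theorem~4.1]{source}, evaluated at $f(x)$ and divided by $L_x$, as the original proof prescribes. The printed statement multiplies only the square root by $L_x$, and in places writes $x$ for $f(x)$. Section~\ref{sec:examples} shows that the printed placement of $L_x$ cannot be right. We have also made explicit that $x'$ must lie where \eqref{eq:lip} holds.

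The proof of Part~2 works on any measurable space. In particular, it applies to the joint laws of the latent point and its label, provided that $\epsilon$ bounds the divergence of these joint laws. Allowing fractional values of $\varphi$ is useful when $L_x$ varies among inputs with the same encoding. One may then take $\varphi$ to be any $[0,1]$-valued version of the conditional probability, given the encoding, that the input is correctly classified and certified.

\section{Evaluation on a Two-Class Mixture}\label{sec:examples}

One example shows that both parts are tight. Let $d=1$ and $Q=\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$, and let $f(x)=Lx$ on $\cX=\R$, with $L>0$. The predicted class is determined by the sign of $x$.

\medskip
\noindent\textbf{The radius.} Choose the input law so that $P=Q$, and let $x\ne0$. Then $m=4L|x|$, $c=2$ and $\lambda=0$. Hence $R(x)=|x|$, the exact distance to the decision boundary. The printed expression equals $2L|x|/(L+1)$. For $L>1$ it exceeds $|x|$ and is not a certificate, and for $L<1$ it is not an upper bound on the true radius either. Strictness in \eqref{eq:radius} is also necessary, since $0$ lies at distance $R(\pm1)=1$ from two points with different labels.

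\medskip
\noindent\textbf{The accuracy bound.} Let $L=1$. The set certified against perturbations of size $\eta>0$ is $C=\{z:|z|>\eta\}$, and $q=Q(C)$ takes every value in $(0,1)$ as $\eta$ varies. For $0<p<q$, let $dP/dQ$ equal $p/q$ on $C$ and $(1-p)/(1-q)$ elsewhere. Then $\CA(P)=p$ and
\[
\KL(P\|Q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
For $q=\frac12$ and $p=\frac12-\Delta$, this is $2\Delta^2+O(\Delta^4)$, so the constant in Part~2 cannot be improved. The example also shows that Part~2 implies Pinsker's inequality for Bernoulli laws. Every self-contained proof of Theorem~\ref{thm:main} must therefore establish that inequality in some form.

\section{Conclusion}

Both guarantees for \textsc{GenELLIPS} reduce to scalar computations: a squaring for the radius, and a derivative for the accuracy. The proof also isolates the role of the Gaussian mixture. It makes the scores quadratic, and it is not used in any other way.

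\appendix
\section*{Supplemental Material}

\section{Additional Related Work}

Certificates that divide a margin by a local Lipschitz constant appear in \citet{hein}. \citet{singla} use curvature bounds and compute their certificates numerically. A constant as in \eqref{eq:lip}, with one endpoint fixed, is called an anchored Lipschitz constant by \citet{entesari}. Inequality \eqref{eq:delyon} below comes from the work of \citet{delyon} on exponential bounds for martingales and weakly dependent sums.

\section{Limitations}

The contribution is the proof. The theorem belongs to \citep{source}, and the scalar inequalities are known. Proofs (a)--(d) of Section~\ref{sec:prior} are already short, so our gain over them is modest: we remove their intermediate inequality about distributions or integrals. We have not seen Delyon's inequality used for this purpose, but Pinsker's inequality has many proofs and we claim no priority for this one. The localization and sample complexity results of \citep{source} are not needed for its main theorem and are not treated here.

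\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
\textbf{Part 1: the radius.}
If $m=0$, then $R(x)=0$ and there is nothing to prove, so let $m>0$. Put $h=f(x')-z$ and $t=L_x\|x'-x\|$, so that $\|h\|\le t$ by \eqref{eq:lip}. For every $i\ne i_*$, expanding the quadratic $G_i$ gives
\begin{equation}\label{eq:gap}
G_i(z+h)=G_i(z)+2v_i^Th+h^TW_ih\;\ge\;m-2ct-\lambda t^2.
\end{equation}
Condition \eqref{eq:radius} gives $0\le t\sqrt{c^2+\lambda m}<m-ct$. Squaring, we get
\[
0<(m-ct)^2-(c^2+\lambda m)\,t^2=m\,(m-2ct-\lambda t^2).
\]
Thus \eqref{eq:gap} is positive, and $i_*$ is the unique maximizer of the score at $f(x')$. If $\|x'-x\|=R(x)$, the same lines with weak inequalities show that $i_*$ is a maximizer.

\medskip
\noindent\textbf{Part 2: the accuracy.}
Let $g(a)=1+a+a^2/3>0$. The function $g(a)\,e^{a^2/6-a}$ has derivative $\frac{a^3}{9}\,e^{a^2/6-a}$. It is therefore smallest at $a=0$, where it equals $1$. Hence
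\begin{equation}\label{eq:delyon}
\log g(a)\ge a-a^2/6\qquad(a\in\R).
\end{equation}
For $r>0$, applying $\log u\le u-1$ to $u=g(a)/r$ and then using \eqref{eq:delyon} yields
\[
r\log r\;\ge\;r\log g(a)+r-g(a)\;\ge\;(r-1)(1+a)-\frac{r+2}{6}\,a^2.
\]
By continuity this also holds at $r=0$, which proves \eqref{eq:key}.

Now let $r=dP/dQ$, which exists because $\epsilon<\infty$. For the certification rule $\varphi$, set
\[
\Delta=\CA(Q)-\CA(P)=\E_Q[(1-r)\varphi],\qquad a=2\Delta\,(1-2\varphi).
\]
Since $\E_Q[r]=1$, we have $\E_Q[(r-1)(1+a)]=4\Delta^2$. Since $0\le\varphi\le1$, we have $a^2\le4\Delta^2$. Taking the expectation of \eqref{eq:key} under $Q$ therefore gives
\[
\epsilon\;\ge\;\E_Q[r\log r]\;\ge\;4\Delta^2-\frac{1+2}{6}\cdot4\Delta^2\;=\;2\Delta^2,
\]
and so $\Delta\le\sqrt{\epsilon/2}$.
\end{proof}

\end{document}
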